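# Shortest uniformly valid confidence bounds on the sharp identified set in affine models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short a uniformly valid confidence bound can be for one coordinate of a parameter defined by affine moment inequalities with estimated coefficients. At every data-generating process (DGP), the smallest attainable expected excess length is $R/\sqrt n$, where $R$ is the value of a Gaussian decision problem built from the primal and dual solution sets. A single procedure attains this constant at all DGPs and is uniformly valid without any constraint qualification. Flat faces, overidentifying inequalities and discontinuity of the value may occur together. A variant attains the local asymptotic minimax bound under a condition weaker than Slater's. When the minimizer is unique, $R$ has a closed form, and $2d+3$ linear programs and one second-order cone program give an asymptotically uniformly most accurate bound.

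## 1. Introduction

Interval data, instrumental variables and shape restrictions often bound a coefficient $\theta_1$ by the value of a linear program whose coefficients must be estimated. A confidence bound for this value should keep its level uniformly over DGPs. Subject to that requirement, it should be as close to the value as possible.

Gafarov (2025, Theorem 3) meets the first requirement by regularizing the program. His theorem assumes a uniform linear independence constraint qualification (LICQ). On a flat face his bound gives up a margin of order $\mu_n$, where $\sqrt n\mu_n\to\infty$. Voronin (2025) and Budanova and Mbakop (2026) have since weakened the assumptions and reached the rate $n^{-1/2}$ at each DGP. To my knowledge, the best constant in front of this rate has not been determined for general degenerate programs, and no procedure has been shown to attain it.

This paper finds the constant and attains it.

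First, Theorem 1 gives an efficiency bound at every DGP with a nonempty identified set. The value need not be directionally differentiable, or even continuous.

Second, Theorem 2, the main result, constructs one confidence bound that attains the efficiency bound at every such DGP. Its coverage is uniform under Gafarov's assumptions with the constraint qualification deleted.

Third, Theorem 3 gives a simpler bound that needs about as many convex programs as Gafarov's. It is uniformly valid over the same enlarged class and has rate $n^{-1/2}$ at every DGP. It attains the power envelope whenever the minimizer is unique.

The analysis is asymptotic, with fixed dimensions. The procedure of Theorem 2 is randomized and enumerates vertices, so in large degenerate programs it serves mainly as a benchmark.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. Proofs are in the Appendix.

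Throughout, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the largest absolute entry. Matrices are treated as vectors when convenient, and inequalities hold entrywise. The unit simplex in $\mathbb R^r$ is $\Delta_r$, and $\Omega^+$ is the pseudoinverse of $\Omega$. I write $[\theta]=(\theta',-1)'$. The variable $Z$ is standard normal, $\alpha\in(0,1/2)$, $z=\Phi^{-1}(1-\alpha)$, and $c_\alpha=E(z-Z)_+$.

## 2. Setup, examples, and related literature

### 2.1. The support function and the class of DGPs

The data are $n$ independent copies of a random $k\times(d+1)$ matrix $W$ with law $P$ and mean $M=(A\,|\,b)$. The last $2d$ rows of $W$ are nonrandom and describe a known compact box $\Theta$. An equality is entered as two opposite inequalities. The identified set and the parameter of interest are
$$\Theta(P)=\{\theta:M[\theta]\le0\},\qquad v=v(P)=\min_{\theta\in\Theta(P)}\theta_1 .$$
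For fixed $\varepsilon_0>0$ and $\bar C<\infty$, let
$$\mathcal P=\{P:\ \Theta(P)\ne\emptyset,\ E_P\|W\|^{2+\varepsilon_0}<\bar C\}.$$
These are Gafarov's Assumptions 1 and 3. His Assumption 2, the uniform LICQ, is not imposed.

A sequence $L=(L_n)$ of possibly randomized statistics is *uniformly valid* if
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(L_n>v(P)\big)\le\alpha .$$
Its *excess length* is $(v(P)-L_n)_+$.

Let $F$ be the set of minimizers and let $\Lambda=\{\lambda\ge0:(e_1',v)+\lambda'M=0\}$ be the set of dual solutions. Both are nonempty, and $\Lambda$ may be unbounded. Put
$$\sigma(\lambda,\theta)=\operatorname{sd}_P(\lambda'W[\theta]),\qquad \sigma_*(P)=\sup_{\theta\in F}\inf_{\lambda\in\Lambda}\sigma(\lambda,\theta).$$

### 2.2. Three nonregular examples

**Example 1 (tied intersection bounds).** The constraints are $\theta_1\ge EY_j$ for $j=1,\dots,q$. The means are equal and interior to the box. The dual solution is not unique.

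**Example 2 (flat face).** The constraint is $\theta_1\ge\theta_2EY$ on $\Theta=[-2,2]\times[-1,1]$, with $EY=0$ and $\operatorname{Var}Y=1$. The primal solution is not unique.

**Example 3 (discontinuous value).** The constraints are $\theta_1\ge EY_1$ and $\theta_1EY_2\le0$ on $\Theta=[-2,2]$, with $EY_1=-1$ and $EY_2=0$. Here $v=-1$, but any decrease in $EY_2$ moves $v$ to $0$.

### 2.3. Review of existing results

Under Slater's condition, Shapiro (1991) shows that the plug-in estimator of $v$ has a min–max limit law over $F\times\Lambda$. Kaido and Santos (2014) derive efficiency bounds for support functions in the differentiable case. Without differentiability, regular estimators do not exist (Hirano and Porter, 2012). Fang (2016) and Ponomarev (2022) study locally minimax point estimation under directional differentiability. Armstrong (2014) treats minimax one-sided inference in a Gaussian intersection-bounds model.

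The two closest procedures are the following.

- Voronin (2025) obtains uniform validity under a lower bound on singular values of binding constraints. His bound has rate $n^{-1/2}$ at each DGP and matches the oracle when the optimum is unique and LICQ holds.
- Budanova and Mbakop (2026), building on Goff and Mbakop (2025), obtain the rate $n^{-1/2}$ without constraint qualifications. With a known box they also obtain uniform validity, by solving a nonconvex program in each bootstrap draw. They ask for tractable and less conservative alternatives.

Several ingredients below are borrowed.

- Estimating solutions on one subsample and evaluating the Lagrangian on another follows Voronin (2025). Bai et al. (2026) use a related split.
- Relaxing the sample constraints follows Chernozhukov, Hong and Tamer (2007).
- Numerical optimization of tests and confidence sets in a *given* parametric experiment is developed by Schafer and Stark (2009), Elliott, Müller and Watson (2015), and Müller and Norets (2016).
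- Optimality of linear one-sided bounds in convex Gaussian problems, which underlies the unique-minimizer case, is treated by Armstrong and Kolesár (2018).

The new steps are to identify the relevant experiment without a constraint qualification, and to show that estimating it costs neither length nor uniform coverage.

## 3. Main results

### 3.1. The limit problem and an efficiency bound

Fix $P\in\mathcal P$ and let $\theta^1,\dots,\theta^r$ be the vertices of $F$. To handle unbounded dual sets, consider the polytope
$$\Gamma=\{(\gamma_0,\gamma)\in\Delta_{k+1}:\ \gamma_0(e_1',v)+\gamma'M=0\}.$$
Divide each vertex with $\gamma_0>0$ by $\gamma_0$, and leave the others unchanged. This gives pairs $(w_j,\lambda^j)$, $j=1,\dots,s$, with $w_j\in\{0,1\}$ not all zero. They satisfy $\Lambda=\{\sum_j\beta_j\lambda^j:\beta\ge0,\ w'\beta=1\}$ and
$$w_j(\theta_1-v)+\lambda^{j\prime}M[\theta]=0\quad\text{for all }\theta\in\mathbb R^d.\tag{1}$$

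For a $k\times(d+1)$ matrix $h$, let $Dh$ be the $r\times s$ matrix with entries $\lambda^{j\prime}h[\theta^i]$. By (1), $DM=0$. Let $\Omega=\operatorname{Cov}(DW)$, let $S$ be the range of $\Omega$, and let $G\sim N(0,\Omega)$. For $H\in\mathbb R^{r\times s}$ define
$$\psi(H)=\inf\{t:\ H'p\le tw\text{ for some }p\in\Delta_r\}=\min_{p\in\Delta_r}\ \sup_{\beta\ge0,\,w'\beta=1}p'H\beta .\tag{2}$$
Thus $\psi(Dh)=\min_{\theta\in F}\sup_{\lambda\in\Lambda}\lambda'h[\theta]$, which may be $+\infty$.

Let $\underline\psi$ be the same function computed from the columns with $w_j=1$ only, and let $J$ be the matrix with $J_{ij}=w_j$. The following properties are immediate from (2).

- Both functions are nondecreasing and positively homogeneous. Adding $cJ$ to the argument adds $c$ to the value.
- $\psi$ is lower semicontinuous, and $|\psi(H)|\le|H|$ whenever $\psi(H)$ is finite.
- $\underline\psi$ is 1-Lipschitz for $|\cdot|$. Also $\underline\psi\le\psi$, with equality when the columns with $w_j=0$ vanish.

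In the limit problem one observes $H+G$ with unknown $H\in S$. A *rule* $T$ is a randomized map from $S$ to $[-\infty,\infty]$. It is *valid* if $\Pr(T(H+G)>\psi(H))\le\alpha$ for all $H\in S$. For $\rho\in[0,\infty]$ define
$$\mathcal H_\rho=S\cap\{cJ+\Omega^{1/2}y:\ c\in\mathbb R,\ \|y\|\le\rho\},$$
$$R_\rho(P)=\inf_{T\text{ valid}}\ \sup_{H\in\mathcal H_\rho}E\big(\psi(H)-T(H+G)\big)_+ .\tag{3}$$

The choice $\rho=0$ measures length at $P$ and at local shifts of the value that preserve its ties to first order. Including these shifts is the usual guard against procedures tailored to one numerical value of $v(P)$. The choice $\rho=\infty$ gives the local asymptotic minimax criterion.

Call the pair $(P,\rho)$ *eligible* if $\rho=0$ or if the following condition holds.

**Condition 1.** The columns of $DW$ with $w_j=0$ vanish almost surely.

Slater's condition implies Condition 1, since then there are no such columns. So does LICQ, with or without equalities. Indeed, a vector $\lambda\ge0$ with $\lambda'M=0$ is supported on active rows, and linear independence forces $\lambda'W=0$. Some restriction is unavoidable for $\rho>0$, because in Example 3 the value jumps along contiguous sequences. For eligible pairs, $\psi=\underline\psi$ on $\mathcal H_\rho$.

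For each $H\in S$ with $\psi(H)<\infty$, Lemma 1 in the Appendix constructs laws $P_{n,H}\in\mathcal P$, contiguous to $P$, such that
$$P_{n,0}=P,\qquad \sqrt n\big(v(P_{n,H})-v(P)\big)\to\psi(H).$$
The asymptotic excess length of $L$ at $P$ is
$$\mathcal R_\rho(L,P)=\sup_{H\in\mathcal H_\rho}\limsup_{n\to\infty}\sqrt n\,E_{P_{n,H}}\big(v(P_{n,H})-L_n\big)_+ .$$

**Theorem 1.** *Let $L$ be uniformly valid and let $P\in\mathcal P$.*

*(i) If $(P,\rho)$ is eligible, then $\mathcal R_\rho(L,P)\ge R_\rho(P)$.*

*(ii) For every $t>0$, with $t/0=\infty$,*
$$\limsup_n P\big(\sqrt n(v-L_n)<t\big)\le\Phi(t/\sigma_*-z).$$
*Consequently $\liminf_n\sqrt nE_P(v-L_n)_+\ge c_\alpha\sigma_*$.*

*(iii) Let $q=\operatorname{rank}\Omega$ and let $\chi^2$ be the $1-\alpha$ quantile of the $\chi^2_q$ law. Then*
$$c_\alpha\sigma_*\le R_0(P)\le(\chi+\sqrt q)\,\sigma_* .$$
*If $F$ is a singleton, then $R_0(P)=c_\alpha\sigma_*$.*

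*Proof.* See Appendix A.1.

The proof uses validity only along the sequences $P_{n,H}$. The bound therefore also applies to methods whose validity is merely local.

### 3.2. Uniformly valid inference that attains the bound

Choose $\rho\in[0,\infty]$ and integers $K=K_n\to\infty$ with $2\le K\le\log n$. The growth may be arbitrarily slow. Put $\delta_j=K^j/\sqrt n$. The powers of $K$ below are chosen to keep the proofs short and are not tuned for finite samples.

Use $m=\lceil n/K\rceil$ observations as a pilot sample, with mean $\tilde M$. Let $\hat M$ be the mean of the other $N=n-m$ observations. Ties are broken by any measurable convention. A crude fallback bound is
$$L^0_n=\inf\{\theta_1:\ \theta\in\Theta,\ \hat M[\theta]\le\sqrt{K/n}\}.$$

**Step 1 (localization).** Compute
$$u=\delta_3+\min\{\theta_1:\theta\in\Theta,\ \tilde M[\theta]\le\delta_2\},\tag{4}$$
$$\tilde F=\{\theta\in\Theta:\tilde M[\theta]\le\delta_2,\ \theta_1\le u\},\qquad
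\tilde\Gamma=\{(\gamma_0,\gamma)\in\Delta_{k+1}:|\gamma_0(e_1',u)+\gamma'\tilde M|\le\delta_4\}.$$

**Step 2 (vertices).** For each of these two polytopes, keep a smallest set of vertices whose convex hull is within distance $\delta_5$ of every point of the polytope. Call the points kept from $\tilde F$ $\hat\theta^i$. In each point kept from $\tilde\Gamma$, set the entries below $\delta_6$ to zero, and then divide by $\gamma_0$ if it is positive. Call the results $(\hat w_j,\hat\lambda^j)$. Check that $\hat w\ne0$ and that, for all $j$,
$$\|\hat\lambda^j\|_1\le K,\qquad|\hat w_j(e_1',u)+\hat\lambda^{j\prime}\tilde M|\le\delta_6.\tag{5}$$
If (4) is infeasible, $\tilde\Gamma$ is empty, or the check fails, report $L_n^0$.

**Step 3 (reduction).** Build $\hat D,\hat J,\hat\psi,\underline{\hat\psi}$ from these points as in Section 3.1. Let $\tilde\Omega$ be the pilot covariance matrix of $\hat DW$, and let $\hat G\sim N(0,\tilde\Omega+K^{-2}I)$. Draw independent standard normal variables $\xi_{ij}$ and form
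$$X_{ij}=\sqrt N\big(\hat w_j(\hat\theta^i_1-u)+\hat\lambda^{j\prime}\hat M[\hat\theta^i]\big)+\xi_{ij}/K .$$

**Step 4 (calibration).** Let $\eta=K^{-3}$ and $B=K^4$, and let $\lfloor\cdot\rfloor$ round every entry down to $\eta\mathbb Z$. A *grid rule* $T(x)$ is a randomized function of $\lfloor x\rfloor$ with values in $\{-\infty\}\cup(\eta\mathbb Z\cap[-2B,2B])$, equal to $-\infty$ when $|\lfloor x\rfloor|>B$. Put
$$\hat{\mathcal H}=\{\lfloor c\hat J+\tilde\Omega^{1/2}y\rfloor:\ |c|\le2K^3,\ \|y\|\le\min(\rho,K)\}.$$
Let $\hat T$ be a grid rule that solves
$$\begin{aligned}&\min_T\ \max_{H\in\hat{\mathcal H}}\ E\min\big\{(\underline{\hat\psi}(H)-T(H+\hat G))_+,\,K\big\}\\
&\text{s.t. }\Pr\big(T(H+\hat G)>\hat\psi(H)\big)\le\alpha\quad\text{for all }H=\lfloor H\rfloor\text{ with }|H|\le2B.\end{aligned}\tag{6}$$
This is a finite linear program in the randomization probabilities, and $T\equiv-\infty$ is feasible. Its size is a power of $K$ whose exponent depends only on the dimensions of $X$.

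**Step 5.** Report
$$L_n^\rho=\max\big\{L_n^0,\ u+\min(\hat T(X),0)/\sqrt N\big\}.\tag{7}$$

**Theorem 2.** *For every $\rho\in[0,\infty]$ the following hold.*

*(i) $\sup_{P\in\mathcal P}P\big(L_n^\rho>v(P)\big)\le\alpha+O(1/K)$.*

*(ii) $\mathcal R_\rho(L^\rho,P)=R_\rho(P)<\infty$ for every $P\in\mathcal P$ such that $(P,\rho)$ is eligible. For $\rho=0$ this is every $P\in\mathcal P$.*

*(iii) $\sqrt nE_P(v-L_n^\rho)_+\le C\sqrt K\min_{\lambda\in\Lambda}\|\lambda\|_1$, where $C$ does not depend on $n$ or $P$.*

*Proof.* See Appendix A.4.

Part (i) removes the constraint qualification from Gafarov's coverage theorem. Part (ii), together with Theorem 1, says that no uniformly valid method has a smaller asymptotic excess length $\mathcal R_0$ at any DGP. Every DGP in Gafarov's class satisfies Condition 1, so $L^\infty$ is locally asymptotically minimax throughout that class. The multipliers are bounded on that class, so (iii) also gives a uniform rate there that is arbitrarily close to $n^{-1/2}$.

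### 3.3. Confidence intervals for a scalar projection

Apply the procedure to $-\theta_1$ with the same pilot sample, and change signs. This gives a pilot value $u^+$ and an upper confidence bound $U_n^\rho$ for $\bar v(P)=\max_{\theta\in\Theta(P)}\theta_1$. Let $\mathrm{CI}_n=[L_n^\rho,U_n^\rho]$, where both ends use level $\alpha$ if $u<u^+$ and level $\alpha/2$ otherwise.

**Corollary 1.** *The interval satisfies*
$$\liminf_n\inf_{P\in\mathcal P}\inf_{\theta\in\Theta(P)}P(\theta_1\in\mathrm{CI}_n)\ge1-\alpha .$$
*If $v(P)<\bar v(P)$, Theorem 2(ii) holds for each end in its own direction.*

*Proof.* See Appendix A.4.

Each end of any interval with this coverage property is a uniformly valid bound. Hence neither end of $\mathrm{CI}_n$ can be improved when $v<\bar v$. I make no two-sided optimality claim when $v=\bar v$.

### 3.4. A simple bound based on convex programs

Let $\theta^\circ$ solve the program in (4), and put $\omega_l=\max_{\theta\in\tilde F}|\theta_l-\theta_l^\circ|$. Write $\tilde\sigma(\lambda,x)$ for the pilot standard deviation of $\lambda'Wx$. Minimize
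$$\bar\sigma(\lambda)=\tilde\sigma(\lambda,[\theta^\circ])+\sum_{l=1}^d\omega_l\,\tilde\sigma(\lambda,e_l)$$
over
$$\tilde\Lambda=\{\lambda\ge0:\ \|\lambda\|_1\le K,\ |(e_1',u)+\lambda'\tilde M|\le\delta_4\}.$$
Set the entries of the minimizer below $\delta_5$ to zero and call the result $\hat\lambda$. Define
$$L_n'=\min_{\theta\in\tilde F}\{\theta_1+\hat\lambda'\hat M[\theta]\}-\frac{z\bar\sigma(\hat\lambda)+1/K}{\sqrt N},\qquad L_n^{\rm s}=\max\{L_n^0,\min(u,L_n')\}.$$
If (4) is infeasible or $\tilde\Lambda$ is empty, put $L_n^{\rm s}=L_n^0$. The computation takes $2d+3$ linear programs and one second-order cone program.

**Theorem 3.** *The bound $L^{\rm s}$ is uniformly valid, and $E_P(v-L_n^{\rm s})_+=O(n^{-1/2})$ at every $P\in\mathcal P$. If $F$ is a singleton, then for all $t>0$*
$$P\big(\sqrt n(v-L_n^{\rm s})<t\big)\to\Phi(t/\sigma_*-z),\qquad\sqrt nE_P(v-L_n^{\rm s})_+\to R_0(P).$$

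*Proof.* See Appendix A.5.

By Theorem 1(ii), at such a DGP no uniformly valid bound has higher asymptotic power against any value $v-t/\sqrt n$.

## 4. Exact calculations in the examples

**Example 1 (continued).** Let $V=\operatorname{Cov}(Y)$. Then $R_0=c_\alpha\min_{\lambda\in\Delta_q}(\lambda'V\lambda)^{1/2}$. The dual regularization in Gafarov's appendix weights tied inequalities equally, which loses an arbitrarily large factor when the variances differ.

For $V=I$, $R_0=c_\alpha/\sqrt q$. The familiar bound based on the largest sample mean and the $1-\alpha$ quantile of a Gaussian maximum has a constant of order at least $(\log q)^{-1/2}$, by the Gumbel limit. A bound with the optimal rate can therefore be longer than necessary by an unbounded factor.

**Example 2 (continued).** Here $S=\{(x,-x)'\}$, $\psi=-|x|$ and $\mathcal H_0=\{0\}$. Let $a(t)$ be the $\alpha$ quantile of $|Z+t|$.

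For a valid rule, the event $T>-t$ has probability at most $\alpha$ at $x=\pm t$. Apply the Neyman–Pearson lemma to the equal mixture of these two laws, as in the classical equivalence test. It shows that the event has probability at most $\Pr(|Z|\le a(t))$ at $x=0$. The valid rule $T(x)=-\inf\{t\ge0:|x|\le a(t)\}$ attains this for all $t>0$. Hence
$$c_\alpha<R_0=\int_0^\infty\Pr\big(|Z|>a(t)\big)\,dt<z+\sqrt{2/\pi}.$$
The first inequality holds because the equivalence test is not most powerful for the single null $x=t$. The second holds because $a(t)>t-z$.

The right side is the constant obtained by taking the smaller of the two vertex-wise Wald bounds, so that method is inefficient. For Gafarov's bound the constant is infinite. Since $\sigma_*=1$, the example also shows that the formula $c_\alpha\sigma_*$ does not extend to flat faces.

**Example 3 (continued).** Let $Y_1$ and $Y_2$ have unit variances and correlation $\varrho\ge0$. The multipliers on the two random rows are $(1,t)$ with $t\ge0$. Thus $\sigma_*^2=\min_{t\ge0}\operatorname{Var}(Y_1-tY_2)$ and $R_0=c_\alpha\sqrt{1-\varrho^2}$. The inequality that makes the value discontinuous also shortens the optimal bound.

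## 5. Conclusion

Uniform validity in affine moment inequality models is compatible with exact asymptotic efficiency at every DGP. The optimal constant depends only on the primal and dual solution sets and on the covariance of the Lagrangian over them. It has a closed form and a fast implementation when the minimizer is unique. Growing dimensions, finite-sample tuning and optimal two-sided intervals under point identification are not addressed here.

## Appendix A. Detailed proofs

Statements are for all sufficiently large $n$. A quantity is *negligible* if it is $O(n^{-g})$ for some $g>0$. Multiplying by a power of $K$ preserves this property. TV denotes total variation distance.

### A.1. Local sequences and proof of Theorem 1

**Lemma 1.** *Let $P\in\mathcal P$ and $H\in S$ with $\psi(H)<\infty$. There are laws $P_{n,H}\in\mathcal P$, with $P_{n,0}=P$, such that:*

*(a) The mean of $W$ is $M+h/\sqrt n+O(1/n)$, where $Dh=H$. Its covariance differs from that under $P$ by $O(n^{-1/4})$.*

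*(b) $\sqrt n(v(P_{n,H})-v)$ is at most $\psi(H)$ and converges to $\psi(H)$.*

*(c) $P_{n,H}^n$ is within TV $o(1)$ of a law whose log-likelihood ratio to $P^n$ is*
$$\Big\langle\Omega^+H,\ n^{-1/2}\sum_iDW_i\Big\rangle-\tfrac12\langle H,\Omega^+H\rangle+o_P(1).$$

*Proof.* Let $f=\langle\Omega^+H,DW\rangle$ and $h=(h_A|h_b)=E[fW]$, so that $Dh=H$. Put $Y=\operatorname{vec}(W-M)$, $Y_n=Y1\{\|Y\|\le n^{1/4}\}$ and $\Sigma_n=EY_nY_n'$. Then $\Sigma_n$ converges to $\operatorname{Cov}(Y)$ and eventually has the same range, which contains $h$. Therefore
$$f_n=(\Sigma_n^+h)'(Y_n-EY_n)$$
has mean zero, is uniformly $O(n^{1/4})$, converges to $f$ in $L^2(P)$, and satisfies $E[f_nW]=h$.

Choose $\theta\in F$ with $\sup_{\lambda\in\Lambda}\lambda'h[\theta]=\psi(H)$. The set $\Lambda$ consists of the vectors $\lambda\ge0$ that are supported on rows active at $\theta$ and satisfy $A'\lambda=-e_1$. Linear programming duality thus gives $y\in\mathbb R^d$ with $y_1=\psi(H)$ and $Ay+h[\theta]\le0$ on those rows.

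Define $P_{n,H}$ in two stages. Draw $W$ from $(1+f_n/\sqrt n)\,dP$. Then, independently with probability $1/(n\log n)$, add $(\log n)(0\,|\,h_Ay)$. Nonrandom rows and pairs of opposite rows are preserved. The mean is
$$M_n=M+h/\sqrt n+(0\,|\,h_Ay)/n,$$
and (a) follows. The $(2+\varepsilon_0)$th moment converges to its value under $P$. The second stage changes the sample with probability at most $1/\log n$, so a Taylor expansion of $\sum_i\log(1+f_n(W_i)/\sqrt n)$ gives (c).

Next,
$$M_n[\theta+y/\sqrt n]=M[\theta]+(Ay+h[\theta])/\sqrt n\le0 .$$
Thus $P_{n,H}\in\mathcal P$ and $v(P_{n,H})\le v+\psi(H)/\sqrt n$.

Finally, let $\theta_n$ be minimizers under $P_{n,H}$. Any subsequence has a further subsequence along which $\theta_n$ converges to some $\theta^*\in F$. For $\lambda\in\Lambda$, the inequality $\lambda'M_n[\theta_n]\le0$ reads
$$\sqrt n(\theta_{n,1}-v)\ge\lambda'h[\theta_n]+o(1).$$
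The lower limit of the left side is therefore at least $\sup_{\lambda\in\Lambda}\lambda'h[\theta^*]\ge\psi(H)$. ∎

**Proof of Theorem 1.** Let $T_n=\sqrt n(L_n-v)$. Any subsequence has a further subsequence along which $(T_n,n^{-1/2}\sum_iDW_i)$ converges in law under $P$ in $[-\infty,\infty]\times S$. The conditional law of the first limit coordinate given the second defines a rule $T$.

By Lemma 1(c) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P_{n,H}$ is obtained by weighting with the limiting likelihood ratio. That is, $T_n$ converges in law to $T(H+G)$. By Lemma 1(b), $T_n>\psi(H)$ implies noncoverage. The portmanteau theorem shows that $T$ is valid.

(i) For $H\in\mathcal H_\rho$, Fatou's lemma along the subsequence gives
$$\liminf\sqrt nE_{P_{n,H}}(v(P_{n,H})-L_n)_+\ge E(\psi(H)-T(H+G))_+ .$$
Take the supremum over $H$.

(ii) For fixed $p$ and $\beta$, the minimum of $p'H\beta$ over the ellipsoid $\{\Omega^{1/2}y:\|y\|\le1\}$ is $-\operatorname{sd}(p'(DW)\beta)$. The ellipsoid is compact and convex, so the minimax theorem exchanges this minimum with the supremum over $\beta$ in (2). Hence
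$$\inf_{\|y\|\le1}\psi(\Omega^{1/2}y)=-\sigma_*.\tag{8}$$
Suppose $\sigma_*>0$, since otherwise there is nothing to prove. For $t'>t/\sigma_*$ there is $H=\Omega^{1/2}y$ with $\|y\|\le t'$ and $\psi(H)<-t$. Every valid rule has $\Pr(T(H+G)\ge-t)\le\alpha$. The Neyman–Pearson lemma, followed by $t'\downarrow t/\sigma_*$, gives
$$\Pr(T(G)\ge-t)\le\Phi(t/\sigma_*-z).\tag{9}$$
The first claim follows from the portmanteau theorem. The second follows by integrating over $t>0$ and applying Fatou's lemma.

(iii) Integrating (9) gives the lower bound. For the upper bound, take $T(x)=\inf_{\|y\|\le\chi}\psi(x-\Omega^{1/2}y)$. Write $G=\Omega^{1/2}y_0$ with $\|y_0\|^2\sim\chi^2_q$. The rule does not exceed $\psi(H)$ when $\|y_0\|\le\chi$, so it is valid. By (8), its loss at $H=cJ$ is at most $\sigma_*(\chi+\|y_0\|)$.

If $r=1$, take any $\beta\ge0$ with $w'\beta=1$. The rule $x\beta-z\operatorname{sd}((DW)\beta)$ is valid, and its risk on $\mathcal H_0$ is $c_\alpha\operatorname{sd}((DW)\beta)$. Take the infimum over $\beta$. ∎

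### A.2. Properties of the pilot stage

In moment inequalities below we may assume $\varepsilon_0\le1$. Suppose the data have law $Q\in\mathcal P$, with mean $M_Q$. Let $c_\Theta=\max_{\theta\in\Theta}\|[\theta]\|$. Let $\mathcal E$ be the event that $c_\Theta\|\tilde M-M_Q\|\le\delta_2/2$ and that the pilot covariance of $W$ is within $n^{-g}$ of its population value.

The inequality of von Bahr and Esseen (1965) states that $E|\sum_i\zeta_i|^p\le2\sum_iE|\zeta_i|^p$ for independent centered variables and $p\in[1,2]$. Apply it to second moments with $p=1+\varepsilon_0/2$, and apply Chebyshev's inequality to the mean. For a small enough $g>0$,
$$\sup_{Q\in\mathcal P}Q(\mathcal E^c)=O(K^{-3}).\tag{10}$$
Chebyshev's inequality at a minimizer also gives
$$\sup_{Q\in\mathcal P}Q\big(L_n^0>v(Q)\big)=O(1/K).\tag{11}$$
For any $P\in\mathcal P$ and any $\lambda$ in its dual set, the identity $\theta_1=v(P)-\lambda'M[\theta]$ gives the deterministic bound
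$$v(P)-L_n^0\le\|\lambda\|_1\big(\sqrt{K/n}+c_\Theta\|\hat M-M\|\big).\tag{12}$$

**Lemma 2 (Gaussian approximation).** *Condition on a pilot sample in $\mathcal E$ that passes Step 2, and let $H^n$ be the conditional mean of $X$. For any $H$ with $|H-H^n|\le2\eta$,*
$$\mathrm{TV}(X,H+\hat G)=O(K^{-2}),$$
*uniformly in $Q\in\mathcal P$ and in the pilot sample.*

*Proof.* The dimension of $X$ is bounded in terms of $d$ and $k$, and $\|\hat D\|\le CK$. For a Borel set $E$, the function $x\mapsto\Pr(x+\xi/K\in E)$ has $j$th derivatives bounded by $CK^j$, uniformly in $E$. Its second-order Taylor remainder at an increment $x$ is therefore at most $C(K\|x\|)^{2+\varepsilon_0}$.

Replace the summands $\hat D(W_i-M_Q)/\sqrt N$ one at a time by Gaussian vectors with the same covariance. The total change in probability is at most $CK^{4+2\varepsilon_0}N^{-\varepsilon_0/2}$, which is negligible.

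The resulting Gaussian law and the law of $H+\hat G$ both have covariance at least $K^{-2}I$. Their covariances differ negligibly and their means differ by $O(\eta)$. Their TV distance is thus $O(K\eta)$. ∎

**Lemma 3 (recovery of the solution sets).** *Fix $P\in\mathcal P$. Let the data have laws $Q_n\in\mathcal P$ with means $M+O(n^{-1/2})$. Uniformly on $\mathcal E$:*

*(a) $c_\Theta\|\tilde M-M\|\le\delta_2$ and $\delta_3/2\le u-v\le\delta_3$.*

*(b) $F\subset\tilde F$ and $\Gamma\subset\tilde\Gamma$. The Hausdorff distances are $O(\delta_3)$ and $O(\delta_4)$ respectively.*

*(c) Step 2 keeps exactly $r$ and $s$ points, and its check is passed. After relabeling, $\hat w=w$, $\hat\theta^i=\theta^i+O(\delta_5)$ and $\hat\lambda^j=\lambda^j+O(\delta_5)$. The vectors $\hat\lambda^j$ and $\lambda^j$ have the same support.*

*Proof.* (a) The first claim follows from the definition of $\mathcal E$. The feasible set in (4) then contains $\Theta(P)$, and its points satisfy $M[\theta]\le2\delta_2$. By (1) they have $\theta_1\ge v-C\delta_2$.

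(b) The inclusions follow from (a). Points of $\tilde F$ and $\tilde\Gamma$ violate the linear systems that define $F$ and $\Gamma$ by $O(\delta_3)$ and $O(\delta_4)$. By Hoffman (1952), the distance to the solution set of a fixed consistent linear system is at most a constant times the largest violation.

(c) Let $\Pi$ be either $F$ or $\Gamma$, and let $x$ be a vertex of $\Pi$. There are a unit vector $a$ and a constant $c>0$ with $a'(y-x)\ge c\|y-x\|$ for all $y\in\Pi$. Suppose the convex hull of a finite set is within Hausdorff distance $e$ of $\Pi$. The point of the set that minimizes $a'y$ has $a'(y-x)\le e$, so it lies within $(1+2/c)e$ of $x$.

Apply this first to all vertices of the estimated polytope, with $e=O(\delta_4)=o(\delta_5)$. Choosing one point per vertex of $\Pi$ then gives a set that is allowed in Step 2. Apply it next to the set actually kept, with $e=O(\delta_5)$. That set has a point within $O(\delta_5)$ of each vertex of $\Pi$. By minimality it has no other points.

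Since $\delta_5=o(\delta_6)$ and $\delta_6\to0$, thresholding removes exactly the entries that vanish at the corresponding vertex of $\Gamma$. The norms in (5) are bounded and the residuals are $O(\delta_5)$, so the check is passed. ∎

### A.3. The value of the calibration program

A valid rule is defined only on $S$, whereas (6) imposes coverage outside $S$ as well. Since $\psi$ may be discontinuous, extending the rule takes some care.

**Lemma 4.** *Let $(P,\rho)$ be eligible. Consider (6) with the dimensions and the vector $w$ of $P$, and with nonrandom $\tilde\Omega=\Omega_n$ such that $\Omega_n-\Omega$ is negligible. Then $R_\rho(P)<\infty$, and the upper limit of the value of (6) is at most $R_\rho(P)$.*

*Proof.* Write $G_n$ for $\hat G$ and $R$ for $R_\rho(P)$. Choose $a_0$ with $\Pr(|G|\ge a_0)\le\alpha/2$. The rule $\underline\psi(x)-a_0$ is valid and has risk at most $a_0+E|G|$ on $\mathcal H_\rho$. Hence $R<\infty$.

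Fix $\epsilon\in(0,\alpha/6)$ and a valid rule $T$ with risk at most $R+\epsilon$ on $\mathcal H_\rho$. Choose $a\ge1$ with $E[(a+|G|)1\{|G|\ge a\}]\le\epsilon$.

*Step 1: coordinates.* Let $S'=S+\mathbb RJ$. Choose a linear projection $\Pi$ onto $S$ and a linear functional $c$ vanishing on $S$ such that $x=\Pi x+c(x)J$ for all $x\in S'$. Put $\Xi x=x-\Pi x-c(x)J$. The kernel of $\Xi$ is $S'$.

Because $\Omega$ is nonsingular on $S$, $\Pi G_n\to G$ in TV. Also $c(G_n)\to0$ and $\Xi G_n\to0$ in probability. Define $\nu(x)=\min_t|x-tJ|$ if $\rho=0$, and $\nu\equiv0$ if $\rho>0$.

*Step 2: approximation within $S'$.* I claim that for each $\epsilon'>0$ there is $\zeta>0$ with the following property. Whenever
$$\psi(H)<\infty,\qquad|\Xi H|\le2\zeta,\qquad\nu(H)\le2a+1,\tag{13}$$
there is $H_0\in S'$ with $|H-H_0|\le\epsilon'$ and $\psi(H_0)\le\psi(H)+\epsilon'$.

If $\rho>0$, take $H_0=H-\Xi H$. Condition 1 gives $\psi(H_0)=\underline\psi(H_0)\le\psi(H)+2\zeta$.

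If $\rho=0$, subtract a multiple of $J$ so that $|H|\le2a+1$. Suppose there were counterexamples $H_l$ with $\zeta_l\to0$. Along a subsequence, $H_l$ converges to some $H_0\in S'$, and the bounded numbers $\psi(H_l)$ converge. By lower semicontinuity this $H_0$ serves for all large $l$, a contradiction.

Now fix $\epsilon'$ so small that $|H-H_0|\le\epsilon'$ implies
$$|c(H)-c(H_0)|+\epsilon'\le\epsilon/2,\qquad\mathrm{TV}(\Pi H+G,\Pi H_0+G)\le\epsilon,$$
and take the corresponding $\zeta$.

*Step 3: the extended rule and its coverage.* Let $T_1(x)=T(\Pi x)+c(x)-\epsilon$ if $|\Xi x|\le\zeta$ and $\nu(x)\le a+1$. Let $T_1(x)=-\infty$ otherwise. Put
$$T_2(x)=\max\{T_1(x),\ \underline\psi(x)-a\}.$$

Suppose $H$ satisfies (13). Then $T_1(H+G_n)>\psi(H)$ and $c(G_n)\le\epsilon/2$ together imply
$$T(\Pi H+\Pi G_n)>\psi(H_0)-c(H_0)=\psi(\Pi H_0).$$
By validity of $T$, this has probability at most $\alpha+\epsilon+o(1)$.

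If $\psi(H)=\infty$, no rule exceeds it. For the remaining $H$, $T_1(H+G_n)=-\infty$ unless $|\Xi G_n|>\zeta$ or $|G_n|>a$. Finally, $\underline\psi(H+G_n)-a>\psi(H)$ requires $|G_n|>a$. Altogether,
$$\sup_{H\in\mathbb R^{r\times s}}\Pr\big(T_2(H+G_n)>\psi(H)\big)\le\alpha+2\epsilon+o(1).$$

*Step 4: its risk.* Uniformly over $H\in\hat{\mathcal H}$, there is $H_1=tJ+\Omega^{1/2}y$ with $\|y\|\le\rho$ and $|H-H_1|=o(1)$. Then $\Pi H_1\in\mathcal H_\rho$ and
$$\underline\psi(H)=\psi(\Pi H_1)+c(H_1)+o(1).$$

The loss $(\underline\psi(H)-T_2(H+G_n))_+$ never exceeds $a+|G_n|$. So the event $|G_n|\ge a$ contributes at most $\epsilon+o(1)$ to its mean. On the complement, apart from an event of probability $o(1)$, the first formula for $T_1$ applies and the loss is at most
$$\min\big\{(\psi(\Pi H_1)-T(\Pi H+\Pi G_n))_+,\,2a\big\}+2\epsilon .$$
Since $\mathrm{TV}(\Pi H+\Pi G_n,\Pi H_1+G)\to0$ uniformly, the risk on $\hat{\mathcal H}$ is at most $R+4\epsilon+o(1)$.

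*Step 5: restoring the level.* Let $T_3$ equal $\underline\psi(x)-a_0$ with probability $6\epsilon/\alpha$, and $T_2$ otherwise. Its noncoverage probability is at most $\alpha-\epsilon+o(1)$, uniformly in $H$. Its risk on $\hat{\mathcal H}$ is at most $R+C\epsilon+o(1)$, where $C$ does not depend on $\epsilon$.

*Step 6: discretization.* Apply $T_3$ to a point drawn uniformly from the grid cell of $x$. This replaces the density $\phi$ of $H+G_n$ by its cell averages. The $L^1$ error is at most
$$2^{rs}\sup_{|y|\le\eta}\|\phi-\phi(\cdot+y)\|_{L^1}=O(K\eta)=O(K^{-2}).$$
Thus noncoverage probabilities, and risks truncated at $K$, change by $o(1)$.

Next round the output down to the nearest permitted value, and return $-\infty$ if $|\lfloor x\rfloor|>B$. This gives a grid rule and cannot increase noncoverage. The rule is therefore feasible in (6).

For $H\in\hat{\mathcal H}$ we have $|H|\le B/2$. Outputs above $2B$ still have zero loss after rounding, and outputs below $-2B$ already had truncated loss $K$. Other outputs lose at most $\eta$. The event $|\lfloor H+G_n\rfloor|>B$ has probability $O(B^{-2})$. The objective is therefore at most $R+C\epsilon+o(1)$. Let $\epsilon\downarrow0$. ∎

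### A.4. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** (i) Let the data have any law $P\in\mathcal P$. By (10) and (11), it suffices to condition on a pilot sample in $\mathcal E$ that passes Step 2 and to bound the probability that the second term of (7) exceeds $v$. All constants in this part are uniform over $\mathcal P$.

If $v\ge u$, that probability is zero. Otherwise any $\theta^*\in F$ belongs to $\tilde F$. So some convex combination $\sum_ip_i\hat\theta^i$ is within $\delta_5$ of $\theta^*$. Consider the affine functions
$$\ell_j(\theta)=\hat w_j(\theta_1-u)+\hat\lambda^{j\prime}M[\theta].$$
Since $\hat\lambda^j\ge0$, we have $\ell_j(\theta^*)\le\hat w_j(v-u)$. By (5), the entries of their gradients are at most $\delta_6+K\delta_2$ in absolute value.

The conditional mean of $X$ is $H^n_{ij}=\sqrt N\ell_j(\hat\theta^i)$. With $t=\sqrt N(v-u)$, it follows that
$$\sum_ip_iH^n_{ij}\le\hat w_jt+e_n\quad\text{for all }j,\qquad e_n=C\sqrt n\,\delta_5\delta_6 .$$
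The number $e_n$ is negligible. Subtract it from every entry of $H^n$ and round down, obtaining a grid point $H^\circ$. Then $\hat\psi(H^\circ)\le t$ and $|H^\circ-H^n|\le2\eta$.

Noncoverage implies $\hat T(X)>t\ge\hat\psi(H^\circ)$. By Lemma 2, its probability is at most
$$\Pr\big(\hat T(H^\circ+\hat G)>\hat\psi(H^\circ)\big)+O(K^{-2}).$$
If $|H^\circ|\le2B$, the first term is at most $\alpha$ by (6). If not, $\hat T=-\infty$ unless $|\hat G|>B-1$, and this has probability $O(K^2/B^2)$. The conditional noncoverage probability is thus at most $\alpha+O(K^{-2})$.

(ii) By (i) and Theorem 1, only the upper bound remains. Fix $H\in\mathcal H_\rho$. Let the data have law $P_{n,H}$, with mean $M_n$ and value $v_n$. Work on $\mathcal E$, with the labeling of Lemma 3.

By (1), the rows in the support of $\lambda^j$ are active on all of $F$. Since $\hat\lambda^j$ has the same support, a second use of (1) gives
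$$w_j(\hat\theta^i_1-v)+\hat\lambda^{j\prime}M[\hat\theta^i]=(\hat\lambda^j-\lambda^j)'A(\hat\theta^i-\theta^i)=O(\delta_5^2).\tag{14}$$
Together with Lemma 1(a), this yields
$$H^n=c_nJ+\sqrt{N/n}\,H+\text{negligible},\qquad c_n=\sqrt N(v-u)\in[-K^3,-K^3/3].$$
The difference $\tilde\Omega-\Omega$ is negligible, and hence so is $\tilde\Omega^{1/2}-\Omega^{1/2}$. Therefore some $\hat H\in\hat{\mathcal H}$ satisfies $|\hat H-H^n|\le2\eta$. Since $\psi(H)=\underline\psi(H)$, Lemma 1(b) gives
$$t_n:=\sqrt N(v_n-u)=c_n+\psi(H)+o(1)=\underline\psi(\hat H)+o(1).$$

Put $V_n=\sqrt N(v_n-L_n^\rho)_+$. As $t_n<0$, the cap in (7) does not affect the loss, and $V_n\le(t_n-\hat T(X))_+$. By Lemma 2, the conditional mean of $\min(V_n,K)$ is at most the value of (6) plus $o(1)$. Lemma 4 holds for every sequence $\Omega_n$ with negligible error, so it holds uniformly on $\mathcal E$. With (10),
$$E\min(V_n,K)\le R_\rho(P)+o(1).$$

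Finally, (12) and $v_n-v=O(n^{-1/2})$ give
$$V_n\le C\big(\sqrt K+\sqrt n\|\hat M-M_n\|\big).$$
The last term has a bounded second moment, so $E(V_n-K)_+\to0$. Since $N/n\to1$, (ii) follows.

(iii) Take expectations in (12). ∎

**Proof of Corollary 1.** The two fallback bounds fail with probability $O(1/K)$. Apart from that event, $\theta_1<L_n^\rho$ requires $\theta_1<u$, and $\theta_1>U_n^\rho$ requires $\theta_1>u^+$.

Condition on a pilot sample in $\mathcal E$. If $u<u^+$, at most one of these two errors is possible for a given $\theta_1$. The conditional bound $\alpha+O(K^{-2})$ proved above applies to it. If $u\ge u^+$, add the two bounds at level $\alpha/2$.

When $v<\bar v$, Lemma 3(a) applied in both directions gives $u<u^+$ on $\mathcal E$. Outside $\mathcal E$, the proof of Theorem 2(ii) uses only the fallback bound. That proof therefore applies to each end. ∎

### A.5. Proof of Theorem 3

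*Coverage.* As before, condition on a pilot sample in $\mathcal E$ for which $\hat\lambda$ is defined and $v<u$. Then $\tilde F$ contains a point $\theta^*\in F$. The triangle inequality gives $\bar\sigma(\hat\lambda)\ge\tilde\sigma(\hat\lambda,[\theta^*])$, and the latter differs negligibly from $\sigma=\sigma(\hat\lambda,\theta^*)$. Since $\hat\lambda'M[\theta^*]\le0$, the event $L_n'>v$ implies
$$\sqrt N\,\hat\lambda'(\hat M-M)[\theta^*]>z\sigma+1/(2K).$$
If $\sigma\le K^{-2}$, Chebyshev's inequality bounds its probability by $4K^{-2}$. Otherwise the Lyapunov ratio is negligible, and the probability is at most $\alpha+o(1)$ uniformly. Now apply (10) and (11).

*Length.* Fix $P$. By (10), (12) and the independence of the two subsamples, $\mathcal E^c$ contributes $o(1)$ to $\sqrt nE(v-L_n^{\rm s})_+$. Work on $\mathcal E$.

Each fixed $\lambda^*\in\Lambda$ eventually lies in $\tilde\Lambda$. Hence
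$$\bar\sigma(\hat\lambda)\le\bar\sigma(\lambda^*)+O(\delta_5)=O(1).\tag{15}$$
Conversely, Lemma 3(a) and Hoffman's bound place every point of $\tilde\Lambda$ within $O(\delta_4)$ of $\Lambda$. After thresholding, $\hat\lambda$ is therefore within $O(\delta_5)$ of some $\lambda\in\Lambda$ whose support contains that of $\hat\lambda$. As in (14),
$$\theta_1-v+\hat\lambda'M[\theta]=O(\delta_3\delta_5)\quad\text{uniformly over }\theta\in\tilde F.$$

Let $Y_0=\sqrt N\hat\lambda'(\hat M-M)[\theta^\circ]$ and $Y_l=\sqrt N\hat\lambda'(\hat M-M)e_l$. Since $u>v$,
$$\sqrt N(v-L_n^{\rm s})_+\le\Big(z\bar\sigma(\hat\lambda)-Y_0+\sum_{l=1}^d\omega_l|Y_l|+o(1)\Big)_+ .\tag{16}$$
The conditional mean of the right side is at most $(z+1)\bar\sigma(\hat\lambda)+o(1)$. With (15), this proves the rate.

Suppose now that $F=\{\theta^*\}$. Then $\omega_l=O(\delta_3)$, and $\bar\sigma(\cdot)-\sigma(\cdot,\theta^*)$ is negligible uniformly on $\{\|\lambda\|_1\le K\}$. Inequality (15) for arbitrary $\lambda^*$, together with the closeness of $\hat\lambda$ to $\Lambda$, gives $\bar\sigma(\hat\lambda)\to\sigma_*$.

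By Lyapunov's theorem, or Chebyshev's inequality if $\sigma_*=0$, the right side of (16) converges in law to $\sigma_*(z-Z)_+$. Its second moment is bounded, so its mean converges to $c_\alpha\sigma_*$. Theorem 1(ii) supplies the reverse inequalities, and Theorem 1(iii) identifies $c_\alpha\sigma_*$ with $R_0(P)$. ∎
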